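# A SHORT PROOF OF SOCIAL LEARNING IN JOINTLY CONNECTED TIME-VARYING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Wang studied agents who average their own Bayesian posteriors with the beliefs of a changing set of neighbors. They proved that, almost surely, forecasts become correct, beliefs converge to a consensus, and the true state is learned if the agents can jointly identify it. We give a short, self-contained proof of all three conclusions. The setting has finitely many states, discrete signals that are independent and identically distributed over time, a jointly connected network with a positive weight threshold, and at least one agent with positive prior belief in the truth. The main step is an inequality that bounds an agent's belief in any state it can distinguish from the truth by its forecast errors at two consecutive times. This replaces both the induction on the forecast horizon and the construction of revealing signal sequences used in earlier proofs. No martingale convergence theorem is needed, and deterministic weights need only be row stochastic.

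**Key Words:** Non-Bayesian learning, time-varying networks, weak merging, consensus.

## I. INTRODUCTION

People form opinions partly from what they observe and partly from what their acquaintances think. The evidence needed to settle a question is often scattered, so that no individual could settle it alone. Social learning theory asks when simple rules of communication bring this evidence together.

Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi [1] proposed a rule that adds private observations to DeGroot's averaging model [2]. Each agent applies Bayes' rule to its own signal and averages the result with its neighbors' beliefs. They proved learning on fixed, strongly connected networks; see also Molavi and Jadbabaie [3]. Liu and Wang [4, Theorem 2] established correct forecasts, consensus and learning on time-varying networks with doubly stochastic weights, and conjectured that row stochasticity suffices. For finite signal spaces and positive likelihoods, the conjecture follows from the work of Parasnis, Franceschetti and Touri [5], who use absolute probability sequences and also treat random networks. Related rules, with the Bayesian and averaging steps arranged differently, are studied in [6–8].

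The central difficulty is that a correct forecast of the next signal need not come from a correct belief, because a mixture of false states can imitate the true one. For a variant of the rule, [6,7] exclude this by assuming that each agent has a signal favoring the truth over all the states it can distinguish from it. Without such an assumption, [1,3,4] first show that forecasts of every length become correct. They then use a long signal sequence that exposes the false mixture.

We show that one-step forecasts are enough. An agent who is unsure of the probability of a signal raises its forecast of that signal on seeing it. Its neighbors cannot offset this reaction, since they reported their beliefs before the signal arrived. The forecast can therefore be accurate both today and tomorrow only if the uncertainty is small. Lemma 3 states this as an inequality. To our knowledge, this inequality and the shortcut it provides are new. The other ingredients are familiar and are credited where they appear. Our contribution is the simpler proof, and we claim no priority for removing double stochasticity.

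Section II describes the model and the existing argument. Section III states the theorem, and Section IV proves it. Section V gives two examples, and Section VI concludes.

## II. MODEL DESCRIPTION

### 2.1 Network structure

The agents form the set $V=\{1,\dots,n\}$. At time $t\ge0$ they communicate over a directed graph $(V,E_t)$, where $(j,i)\in E_t$ means that $i$ hears $j$. Agent $i$ gives weight $a_{ij}(t)\ge0$ to agent $j$, with $a_{ij}(t)=0$ if $j\ne i$ and $(j,i)\notin E_t$. The graphs and the matrices $A(t)=[a_{ij}(t)]$ are deterministic.

### 2.2 States and beliefs

The set of states $\Theta$ is finite and contains the true state $\theta^*$. The belief of agent $i$ at time $t$ is a probability distribution $\mu_{i,t}$ on $\Theta$. The initial beliefs are given. We write $\mu_t(\theta)$ for the column vector with entries $\mu_{i,t}(\theta)$.

### 2.3 Signal structure

At time $t\ge1$, agent $i$ observes a signal $s^i_t$ in a finite or countable set $S_i$. The vectors $s_t=(s^1_t,\dots,s^n_t)$ are independent and identically distributed, but the coordinates of one vector may be dependent. We write $\mathbb E_t$ for expectation conditional on $s_1,\dots,s_t$.

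Agent $i$ associates with each state $\theta$ a probability distribution $\ell_i(\cdot|\theta)$ on $S_i$, which may have zeros. The actual distribution of $s^i_t$ is $\ell_i^*=\ell_i(\cdot|\theta^*)$. The states *observationally equivalent* to $\theta^*$ for agent $i$, and for all agents, form the sets

$$\bar\Theta_i=\{\theta:\ell_i(\cdot|\theta)=\ell_i^*\},\qquad \bar\Theta=\bar\Theta_1\cap\dots\cap\bar\Theta_n .$$

### 2.4 Belief updating rule

The $k$-step forecast of agent $i$ at time $t$ is

$$m_{i,t}(u_1,\dots,u_k)=\sum_{\theta}\mu_{i,t}(\theta)\prod_{r=1}^k\ell_i(u_r|\theta),\qquad u_1,\dots,u_k\in S_i .$$

Its Bayesian posterior $b_{i,t}(\cdot|u)$ after a signal $u$ is defined by

$$m_{i,t}(u)\,b_{i,t}(\theta|u)=\mu_{i,t}(\theta)\,\ell_i(u|\theta). \tag{1}$$

If $m_{i,t}(u)=0$, we set $b_{i,t}(\cdot|u)=\mu_{i,t}$, and (1) still holds. Beliefs evolve by

$$\mu_{i,t+1}(\theta)=a_{ii}(t)\,b_{i,t}(\theta|s^i_{t+1})+\sum_{j\ne i}a_{ij}(t)\,\mu_{j,t}(\theta). \tag{2}$$

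### 2.5 Definitions of social learning

The following notions refer to a given path of signals, as $t\to\infty$.

**Definition 1.** The beliefs of agent $i$ *weakly merge to the truth* if, for every $k\ge1$,
$$m_{i,t}(s^i_{t+1},\dots,s^i_{t+k})-\prod_{r=1}^k\ell_i^*(s^i_{t+r})\to0 .$$

**Definition 2.** The beliefs *reach a consensus* if, for every $\theta$, the limit of $\mu_{i,t}(\theta)$ exists and is the same for all $i$.

**Definition 3.** Agent $i$ *learns the true state* if $\mu_{i,t}(\theta^*)\to1$.

### 2.6 The existing argument

The proof in [4], together with the parts it takes from [1], has four stages.

1. Martingale convergence shows that one-step forecasts become correct.
2. An induction on $k$ extends this to $k$-step forecasts. As written out in [3, Theorem 4], it uses bounded convergence for conditional expectations and the conditional Borel–Cantelli lemma.
3. For each agent, a signal sequence is constructed that is more likely under $\theta^*$ than under every state outside $\bar\Theta_i$ ([1, Lemma 4], [3, Theorem 5]).
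4. Consensus on $\bar\Theta$ follows from a geometric convergence estimate for matrix products, the Toeplitz lemma and martingale convergence. A separate propagation argument handles the other states.

Below, stage 1 becomes a telescoping sum and stages 2 and 3 are replaced by Lemma 3. Stage 4 reduces to checking that the smallest of the agents' beliefs in each state converges.

## III. MAIN RESULT

### 3.1 Assumptions

**Assumption 1 (Joint Connectivity).** There are an integer $B\ge1$ and a strongly connected graph $(V,E_\infty)$, each of whose edges belongs to $E_t$ at least once in any $B$ consecutive times.

**Assumption 2 (Weight Threshold).** There is $\eta\in(0,1)$ such that, for all $t$, we have $a_{ij}(t)\ge\eta$ whenever $j=i$ or $(j,i)\in E_t$.

**Assumption 3 (Row Stochasticity).** Every row of every $A(t)$ sums to one.

Assumptions 1 and 2 are those of [4]. Assumption 3 omits their additional requirement that the columns sum to one, so the following theorem contains [4, Theorem 2].

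### 3.2 Main result

**Theorem 1.** *In the model of Section II, let Assumptions 1–3 hold, and let $\mu_{j_0,0}(\theta^*)>0$ for some agent $j_0$. Then, with probability one:*

1. *every agent's beliefs weakly merge to the truth;*
2. *the beliefs reach a consensus, and their common limit is supported on $\bar\Theta$;*
3. *if $\bar\Theta=\{\theta^*\}$, every agent learns the true state.*

## IV. THEORETICAL ANALYSIS

Besides Jensen's inequality, the only result we quote is Pinsker's inequality [9, Lemma 2.5]. For probability distributions $P,Q$ on a countable set, and natural logarithms, it states that

$$D(P\|Q):=\sum_u P(u)\log\frac{P(u)}{Q(u)}\ \ge\ \frac12\Big(\sum_u|P(u)-Q(u)|\Big)^2 .$$

Put $L=nB$ and $\gamma=\eta^L$. Let $\Phi(T,t)=A(T-1)\cdots A(t)$ for $T>t$, and $\Phi(t,t)=I$. Connectivity enters only through the following standard fact (compare [10]).

**Lemma 1.** *For all agents $i,j$ and times $t$, there are agents $j=i_0,i_1,\dots,i_L=i$ with $a_{i_{r+1}i_r}(t+r)\ge\eta$ for $0\le r<L$. Hence every entry of $\Phi(T,t)$ is at least $\gamma$ when $T\ge t+L$.*

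*Proof.* Take a path from $j$ to $i$ in $E_\infty$ with fewer than $n$ edges, and split the times $t,\dots,t+L-1$ into $n$ blocks of length $B$. Cross the $r$th edge at a time in the $r$th block when it is present, and stay in place at all other times. This gives the sequence, and so $[\Phi(t+L,t)]_{ij}\ge\gamma$. Left multiplication by a row-stochastic matrix preserves a common lower bound on the entries. ∎

### 4.1 Proof of weak merging to the truth

Define the one-step forecast error and its second moment by

$$\delta_{i,t}=\sum_{u\in S_i}|m_{i,t}(u)-\ell_i^*(u)|\le 2,\qquad d_{i,t}=\mathbb E\,\delta_{i,t}^2 .$$

We control them through the logarithm of the belief in $\theta^*$, a device already used in [1,6,7].

**Lemma 2.** *For every agent $i$, $\sum_t d_{i,t}<\infty$.*

*Proof.* Let $y_{i,t}=\mathbb E[-\log\mu_{i,t}(\theta^*)]\in[0,\infty]$. When $\mu_{i,t}(\theta^*)>0$, (1) gives

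$$\mathbb E_t[-\log b_{i,t}(\theta^*|s^i_{t+1})]=-\log\mu_{i,t}(\theta^*)-D(\ell_i^*\|m_{i,t}).$$

By Pinsker's inequality,

$$\mathbb E[-\log b_{i,t}(\theta^*|s^i_{t+1})]+\tfrac12 d_{i,t}\le y_{i,t}, \tag{3}$$

which also holds trivially if $y_{i,t}=\infty$.

Keeping a single term of (2) shows that $y_{i,t+1}\le y_{j,t}-\log\eta$ whenever $a_{ij}(t)\ge\eta$; for $j=i$ this uses (3). Following the sequences of Lemma 1 from $j_0$ at time $0$, we get

$$y_{i,L}\le K:=-\log\big(\gamma\,\mu_{j_0,0}(\theta^*)\big)<\infty\qquad\text{for all } i .$$

Now keep all terms of (2). Convexity of $-\log$ and (3) give the entrywise inequality

$$y_{t+1}+\tfrac\eta2\,d_t\le A(t)\,y_t\qquad(t\ge L) \tag{4}$$

for the vectors $y_t=(y_{i,t})_i$ and $d_t=(d_{i,t})_i$. Iterating (4) and using $y_T\ge0$,

$$\frac\eta2\sum_{t=L}^{T-1}\Phi(T,t+1)\,d_t\le\Phi(T,L)\,y_L\le K\mathbf 1 .$$

For $t<T-L$, each entry of $\Phi(T,t+1)d_t$ is at least $\gamma\sum_i d_{i,t}$ by Lemma 1. Letting $T\to\infty$ gives $\sum_{t\ge L}\sum_i d_{i,t}\le 2K/(\eta\gamma)$. ∎

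The next lemma is the main step. Like the induction in [3], it starts by inserting (2) into the next forecast. It then uses the classical idea that second moments detect a nontrivial mixture.

**Lemma 3.** *For every agent $i$, time $t$ and signal $s\in S_i$,*

$$a_{ii}(t)\sum_\theta\mu_{i,t}(\theta)\big(\ell_i(s|\theta)-\ell_i^*(s)\big)^2\le2\delta_{i,t}+\mathbb E_t\,\delta_{i,t+1}. \tag{5}$$

*Proof.* Fix the signals up to time $t$, and put

$$g(\theta)=\ell_i(s|\theta)-\ell_i^*(s),\qquad w(u)=\mathbf 1_{\{u=s\}}-\ell_i^*(s).$$

Then $|g|\le 1$, $|w|\le1$ and $\sum_u w(u)\ell_i(u|\theta)=g(\theta)$.

Let $f(u)\in[-1,1]$ be the value of $m_{i,t+1}(s)-\ell_i^*(s)$ when the next signal of agent $i$ is $u$. By (2),

$$f(u)=a_{ii}(t)\sum_\theta g(\theta)\,b_{i,t}(\theta|u)+c,\qquad c=\sum_{j\ne i}a_{ij}(t)\sum_\theta g(\theta)\mu_{j,t}(\theta).$$

The neighbors' contribution $c$ lies in $[-1,1]$ and does not depend on $u$. Multiply by $w(u)m_{i,t}(u)$, sum over $u$, and apply (1):

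$$\sum_u w(u)\,m_{i,t}(u)f(u)=a_{ii}(t)\sum_\theta\mu_{i,t}(\theta)\,g(\theta)^2+c\,\big(m_{i,t}(s)-\ell_i^*(s)\big).$$

The last term has absolute value at most $\delta_{i,t}$. The left side is at most

$$\sum_u m_{i,t}(u)|f(u)|\le\delta_{i,t}+\sum_u\ell_i^*(u)|f(u)|\le\delta_{i,t}+\mathbb E_t\,\delta_{i,t+1}.$$

Together these give (5). ∎

Let $\theta\notin\bar\Theta_i$, and choose $s$ with $\ell_i(s|\theta)\ne\ell_i^*(s)$. By (5) and Assumption 2, there is a constant $C$ such that $\mu_{i,t}(\theta)\le C(\delta_{i,t}+\mathbb E_t\delta_{i,t+1})$ for all $t$. Jensen's inequality and Lemma 2 give

$$\mathbb E\sum_t\mu_{i,t}(\theta)^2\le2C^2\sum_t(d_{i,t}+d_{i,t+1})<\infty .$$

The series $\sum_t\mu_{i,t}(\theta)^2$ is therefore finite almost surely, so its terms tend to zero. Since $\Theta$ and $V$ are finite, almost surely

$$\mu_{i,t}(\Theta\setminus\bar\Theta_i)\to0\qquad\text{for every } i. \tag{6}$$

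States in $\bar\Theta_i$ give every signal sequence its true probability. Hence, for all $k$ and all $u_1,\dots,u_k$,

$$\Big|m_{i,t}(u_1,\dots,u_k)-\prod_{r=1}^k\ell_i^*(u_r)\Big|\le\mu_{i,t}(\Theta\setminus\bar\Theta_i).$$

With (6), this proves statement 1.

### 4.2 Proof of reaching a consensus on beliefs

Fix a path on which (6) holds. The rest of the proof is deterministic.

We first show that the Bayesian corrections

$$\Delta_{i,t}(\theta)=b_{i,t}(\theta|s^i_{t+1})-\mu_{i,t}(\theta)$$

tend to zero. For $\theta\notin\bar\Theta_i$ this follows from (6), because (2) gives $b_{i,t}(\theta|s^i_{t+1})\le\mu_{i,t+1}(\theta)/\eta$. On $\bar\Theta_i$, the Bayesian step multiplies all beliefs by one common factor, so the corrections there have a common sign. Since $\sum_{\theta\in\Theta}\Delta_{i,t}(\theta)=0$, they tend to zero as well.

Now fix any $\theta$. We have shown that $\mu_{t+1}(\theta)=A(t)\mu_t(\theta)+o(1)$. Applying this $L$ times gives

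$$\mu_{t+L}(\theta)=\Phi(t+L,t)\,\mu_t(\theta)+o(1).$$

Let $p_t$ and $q_t$ be the smallest and largest entries of $\mu_t(\theta)$. Each row of $\Phi(t+L,t)$ sums to one and puts weight at least $\gamma$ on the largest entry. Therefore

$$0\le\gamma\,(q_t-p_t)\le p_{t+L}-p_t+o(1). \tag{7}$$

If $p_t$ converges, then by (7) every agent's belief in $\theta$ converges to the same limit. It remains to check that $p_t$ converges.

**Part 1 (For $\theta\notin\bar\Theta$).** Some agent $i$ has $\theta\notin\bar\Theta_i$, so $p_t\to0$ by (6). All beliefs in such states thus tend to zero, that is,

$$\mu_{i,t}(\bar\Theta)\to1\qquad\text{for every } i. \tag{8}$$

**Part 2 (For $\theta\in\bar\Theta$).** We use a monotone ratio, as in the analysis of weighted gossip algorithms [11]. By (8), for all large $t$ we may define

$$\rho_t=\min_i\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\bar\Theta)}\in[0,1].$$

Every agent satisfies $\mu_{i,t}(\theta)\ge\rho_t\,\mu_{i,t}(\bar\Theta)$. The Bayesian step preserves this inequality, since it multiplies both sides by the same nonnegative factor. Averaging also preserves it. Thus $\rho_{t+1}\ge\rho_t$, and $\rho_t$ converges. By (8), $p_t-\rho_t\to0$, so $p_t$ converges too.

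This proves statement 2.

### 4.3 Proof of learning the true state

If $\bar\Theta=\{\theta^*\}$, then (8) is statement 3. The proof of Theorem 1 is complete. ∎

**Remark 1 (Weights that depend on the past).** Suppose that $E_t$ and $A(t)$ are functions of $s_1,\dots,s_t$, that $A(t)$ is doubly stochastic, and that Assumptions 1 and 2 hold on every path with fixed $B$ and $\eta$. The conclusions remain true, and only the proof of Lemma 2 changes. At the observed signal $u$, the Bayesian step increases $-\log\mu_{i,t}(\theta^*)$ by at most $m_{i,t}(u)/\ell_i^*(u)$, which is nonnegative and has mean at most one. Summing these bounds over all agents and all $t<L$, Lemma 1 gives $y_{i,L}\le K+nL$. Next, add the coordinates of the conditional version of (4) before taking expectations. This gives $\sum_i y_{i,t+1}+\frac\eta2\sum_i d_{i,t}\le\sum_i y_{i,t}$, which telescopes.

**Remark 2 (Signals with densities).** If the likelihoods are densities, replace sums over signals by integrals, and replace the signal $s$ in Lemma 3 by a measurable set of signals. The same proof gives (6) and statements 2 and 3. It gives statement 1 in the sense that the $k$-step forecasts converge to the true distribution in total variation.

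## V. EXAMPLES

### 5.1 A correct forecast from an incorrect belief

Let the signals be $H$ and $T$. Let three states give $H$ the probabilities $1/4$, $1/2$ and $3/4$, with the middle state true. Suppose that all agents hold uniform beliefs at time $t$. Then $\delta_{i,t}=0$, although two thirds of each belief rests on false states. The left side of (5) equals $a_{ii}(t)/24$, so the term $\mathbb E_t\delta_{i,t+1}$ cannot be omitted.

One more signal exposes the mixture. After $H$ the posterior is $(1/6,1/3,1/2)$, and after $T$ it is $(1/2,1/3,1/6)$. Hence $m_{i,t+1}(H)=1/2\pm a_{ii}(t)/12$, and $\delta_{i,t+1}=a_{ii}(t)/6$ in either case.

### 5.2 Weights that are not doubly stochastic

The simulations in [4] alternate between the matrices

$$\begin{bmatrix}1&0&0\\0&1&0\\ 1/2&0&1/2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1/2&1/2&0\\0&1/2&1/2\\0&0&1\end{bmatrix}.$$

Neither is doubly stochastic, so [4, Theorem 2] does not apply to them. Each edge of the cycle $1\to3\to2\to1$ appears at every second step, and Assumptions 1–3 hold with $B=2$ and $\eta=1/2$. Theorem 1 therefore accounts for the consensus and learning reported there.

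## VI. CONCLUSIONS

We have proved the three conclusions of Liu and Wang's theorem under joint connectivity, a weight threshold, row stochasticity and one positive prior on the truth, with joint identifiability needed only for learning. Squared one-step forecast errors are summable. Two consecutive errors control an agent's belief in the states it can distinguish from the truth. Once those beliefs vanish, averaging produces consensus along each path.

Lemma 3 uses no connectivity, only the fact that neighbors report before the new signal arrives. It may therefore also shorten proofs under weaker connectivity conditions, such as those of [5], which we have not treated.
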